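\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CH}{\mathcal H}
\newcommand{\CF}{\mathcal F}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\im}{im}

\title{\bfseries Two Points Determine a Line:\\
A Simple Proof That Learning Does Not Reduce to Proper Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can every learnable multiclass problem be made properly learnable by adding hypotheses? Asilis, Dughmi, Sharan, Sun, Teng and Wang showed that it cannot, by diagonalizing along a family of infinite trees. We give a simpler proof with a new class, whose hypotheses display binary digits of the slope of a line. The class is learnable because two points determine a line. It lies in no properly learnable class because an $N\times N$ grid has $N^2$ points but meets only $O(N)$ lines of a given integer slope. The proof is self-contained and covers randomized learners. Moreover, the class is learnable online with two mistakes, the fewest possible for such an example. We also give short proofs of the same authors' lower bounds for structural risk minimization and local regularization.
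\end{abstract}

\section{Introduction}

In multiclass learning, an unknown target $h^\star$ is chosen from a known class $\CH\subseteq\CY^\CX$, and a learner must predict its values from a random labeled sample. The most natural learners are \emph{proper}: they answer with a member of $\CH$. With two labels, properness is no obstacle to learning. With infinitely many it can be, as \citet{DS14} showed with their first Cantor class.

That class becomes properly learnable once a single constant function is added to it. One may therefore hope that impropriety only ever signals a few missing hypotheses.

\begin{problem}[\citealp{ADDST25}]\label{prob:envelope}
Does each learnable class $\CH$ have a properly learnable \emph{envelope}, that is, a properly learnable class $\CF\supseteq\CH$?
\end{problem}

\citet[Theorem 3.1]{ADSSTW26} proved that the answer is no. This is the first and broadest of their results, and our main purpose is to prove it more simply.

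\subsection{Results}

\begin{itemize}
\item \textbf{Proper learning.} We define a learnable class on $\Z^2\times\N$ such that the outputs of any successful learner, randomized or not, shatter arbitrarily large sets (Theorem~\ref{thm:main}). This gives the theorem of \citet{ADSSTW26} in the strong form that their proof establishes: the image of every learner has infinite DS dimension.

\item \textbf{Regularization.} The same paper settles two further open problems, by showing that weighted structural risk minimization (SRM) can fail on a properly learnable class and that local regularization can fail on a learnable one. We shorten both proofs (Theorems~\ref{thm:srm} and~\ref{thm:local}). Here the classes are essentially the known ones, and only the analysis is new. We do not treat the paper's other results, such as those on training error and on weighted local regularization.
\end{itemize}

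\subsection{Techniques}

\paragraph{Slopes in place of trees.}
Erect a column of domain points over each point of $\Z^2$. A hypothesis chooses a line of slope $s$ and marks at most one point in each column over that line. At a marked point of height $j$ it outputs the $j$th binary digit of $s$. Everywhere else it outputs its own name. A marked training point and a marked test point in another column determine $s$, so learning is easy.

The learner does not know where the mark lies in a column it has not seen. To be accurate, it must therefore write out the first $d$ digits of $s$ in nearly every column along the line. This holds for every line, so a typical column receives the digits of every $s<2^d$, and is shattered.

\paragraph{Comparison with the tree proof.}
We keep two devices from \citet{ADSSTW26}: labels that name the target, and one randomly hidden mark per block of points. Their blocks sit at the nodes of an infinite $2^d$-ary tree, with one tree for each $d$. A target carries a separate pattern for each depth, and each domain point records the patterns above it. Their learner works from the deepest example and is analyzed through the masses of a chain of prefixes. Their lower bound builds an infinite branch by recursion.

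Here one domain serves all $d$, and a target carries a single pattern, its slope. Any one example lets the learner label all marked points correctly, so the prefix analysis disappears. The recursion is replaced by a count of grid points.

\subsection{Related work}

\paragraph{Multiclass learning.}
The tree proof is the closest earlier work. Labels that identify the target go back to \citet{DS14}, and \citet{Pab24} used them to turn partial binary classes into total multiclass ones. The question about local regularization is due to \citet{ADDST24}. It was answered independently by \citet{Hou26} and \citet{ADSSTW26}, both using cyclic triangles.

\paragraph{Partial concept classes.}
\citet{AHHM21} found a partial class of VC dimension one that has no total binary extension of finite VC dimension, using a lower bound from communication complexity. Examples of Littlestone dimension one were obtained by \citet{BKT26} from Ramsey theorems, and by \citet{MSY26} from cliques in random graphs. In the last of these, as in our class, one example determines all the binary labels of the target. The lower bound there uses pseudorandomness, a count of overlapping cliques and the Sauer--Shelah lemma. These extension theorems do not directly answer Problem~\ref{prob:envelope}, since an envelope may use labels other than $0$ and $1$. Our argument recovers their qualitative separation (Remark~\ref{rem:partial}), though not their quantitative or structural refinements.

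\paragraph{Coverings of the plane.}
Our final count is an easy finite relative of the theorems of \citet{Sie51} and \citet{Dav63} on coverings by sets that are each thin along lines of an assigned direction.

\section{Preliminaries}

We write $\N=\{0,1,2,\dots\}$, and $\bit_j(s)=\lfloor s/2^j\rfloor \bmod 2$ for $s,j\in\N$.

A \textbf{learner} $A$ maps a finite labeled sample $S$, possibly with the help of random coins, to a predictor $A(S)$ on $\CX$. Its \textbf{image} $\im(A)$ is the set of its possible outputs, and $A$ is \textbf{proper} for $\CH$ if $\im(A)\subseteq\CH$. Given a target $h^\star\in\CH$ and a distribution $D$ on $\CX$, the sample consists of $m$ independent draws from $D$ labeled by $h^\star$. The \textbf{error} of a predictor $f$ is $D\{x:f(x)\ne h^\star(x)\}$.

We say that $A$ \textbf{PAC learns} $\CH$ if, for all $\varepsilon,\delta\in(0,1)$ and all $m\ge m_A(\varepsilon,\delta)$, the error of $A(S)$ exceeds $\varepsilon$ with probability at most $\delta$, whatever $h^\star$ and $D$ are. Equivalently, by Markov's inequality, the expected error tends to $0$ as $m\to\infty$, uniformly in $h^\star$ and $D$.

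A class \textbf{shatters} a finite set if it realizes every $\{0,1\}$-labeling of that set. A class that shatters arbitrarily large sets has infinite DS dimension. We need only the standard consequence that \emph{such a class is not learnable}. Indeed, take $D$ uniform on a shattered set of $2m$ points, and a target that labels them uniformly at random. The test point is unseen with probability at least $1/2$, so every learner has average error at least $1/4$.

\section{A Learnable Class With No Proper Envelope}

\begin{theorem}\label{thm:main}
There is a countable class $\CH$, learnable from $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ examples, such that the image of every PAC learner for $\CH$ shatters arbitrarily large sets. Consequently, no properly learnable class contains $\CH$, even over a larger label set.
\end{theorem}

The second assertion follows from the first. A proper learner for $\CF\supseteq\CH$ also learns $\CH$, and its image lies in $\CF$. Thus $\CF$ would shatter arbitrarily large sets, and could not be learnable. We now prove the first assertion.

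\paragraph{Construction.}
Let $\CX=\Z^2\times\N$, and call $\{p\}\times\N$ the \textbf{column} over $p\in\Z^2$. A \textbf{transversal of slope $s\in\N$} is a finite set
\[
P=\{(p_1,j_1),\dots,(p_k,j_k)\}\subseteq\CX
\]
such that $p_1,\dots,p_k$ are distinct points of one line of slope $s$. For each such pair $(s,P)$, the class $\CH$ contains the hypothesis
\[
h_{s,P}(p,j)=
\begin{cases}
\bit_j(s) & \text{if }(p,j)\in P,\\
(s,P) & \text{otherwise.}
\end{cases}
\]
The labels are thus $0$, $1$, and the \textbf{names} $(s,P)$.

\paragraph{Learning the class.}
If the sample contains a name, output the hypothesis it names. Otherwise, look only at the first example, and say that it lies over $p_0$. Predict its label throughout that column. At any other point $(p,j)$, predict $\bit_j$ of the slope of the line through $p_0$ and $p$, or $0$ if that slope is not in $\N$.

For the target $h_{s,P}$, this predictor is correct on all of $P$. The error can therefore exceed $\varepsilon$ only if $D(P)<1-\varepsilon$ and all $m$ examples fall in $P$. This has probability at most $(1-\varepsilon)^m\le e^{-\varepsilon m}$.

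\paragraph{Every learner shatters a column.}
Let $A$ be any PAC learner for $\CH$, and let $d\ge1$. Fix $m\ge1$ such that the expected error of $A$ on $m$ examples is always less than $1/(2d)$. Say that $p\in\Z^2$ \textbf{misses} $s$ if every $f\in\im(A)$ has $f(p,j)\ne\bit_j(s)$ for some $j<d$.

\begin{lemma}\label{lem:line}
On any line of slope $s\in\N$, fewer than $2m$ points miss $s$.
\end{lemma}

\begin{proof}
Suppose that distinct points $p_1,\dots,p_{2m}$ of the line miss $s$. Choose heights $j_1,\dots,j_{2m}$ independently and uniformly from $\{0,\dots,d-1\}$, and let $P=\{(p_i,j_i):1\le i\le 2m\}$. Run $A$ with target $h_{s,P}$ and the uniform distribution on $P$, drawing each training point and the test point by choosing its index $i$ at random.

With probability at least $1/2$, the test index $t$ is not among the $m$ training indices. Condition on any such choice of indices. The training examples have the form $((p_i,j_i),\bit_{j_i}(s))$ with $i\ne t$, so $A(S)$ is independent of $j_t$. Since $p_t$ misses $s$, the predictor $A(S)$ errs at $(p_t,j_t)$ with probability at least $1/d$. The expected error, averaged over $P$, is thus at least $1/(2d)$, contrary to the choice of $m$.
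\end{proof}

Now consider the grid $\{1,\dots,N\}^2$. For $0\le s<2^d$, the quantity $y-sx$ takes at most $2^dN$ values on the grid, so $2^dN$ lines of slope $s$ cover it. By Lemma~\ref{lem:line}, the number of grid points that miss some $s<2^d$ is at most
\[
2^d\cdot 2^dN\cdot 2m,
\]
which is less than $N^2$ for large $N$. Hence some point $p$ misses no $s<2^d$. The digits of these numbers $s$ run through all of $\{0,1\}^d$, so $\im(A)$ shatters $\{p\}\times\{0,\dots,d-1\}$. As $d$ was arbitrary, Theorem~\ref{thm:main} follows.\qed

\begin{remark}[Online learning]
Used online, our learner makes at most two mistakes: one on the first example and one on the first name. The tree class has no finite mistake bound, since its $d=1$ component is a Littlestone tree of unbounded depth.

Two is optimal. Suppose that a deterministic online learner for a class $\CH'$ makes at most one mistake, and let $f$ be its initial predictor. Any example that contradicts $f$ then determines the target. So $\CH'\cup\{f\}$ is properly learnable: output $f$ unless the sample contradicts it, and output the target otherwise.
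\end{remark}

\begin{remark}[Partial classes]\label{rem:partial}
Replace every name by ``undefined.'' The resulting partial binary class has mistake bound one, so its Littlestone and VC dimensions are at most one. Suppose that a total binary class $\CF$ of finite VC dimension contained an extension of each of its concepts. Empirical risk minimization over $\CF$ would then learn every $h_{s,P}$ under distributions supported on $P$. Lemma~\ref{lem:line} uses no other distributions, so $\CF$ would shatter arbitrarily large sets, a contradiction.
\end{remark}

\section{Global and Local Regularization}

We turn to Theorems 4.2 and 4.6 of \citet{ADSSTW26}. As in that paper, a regularization rule \textbf{learns} a class if its minima are attained and every way of breaking ties gives a PAC learner.

\subsection{Weighted SRM fails at its least favored hypothesis}

A \textbf{weighted SRM} rule outputs a hypothesis $h\in\CH$ minimizing $\widehat L_S(h)+\lambda(S)\psi(h)$. Here $\widehat L_S(h)$ is the fraction of $S$ that $h$ mislabels, and $\lambda$ and $\psi$ are arbitrary nonnegative functions.

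The class below, with its learner, is a reduced form of the incidence class of \citet{ADSSTW26}. They find a hard target using three cyclically arranged copies of a projective plane, their median scores, and a spectral mixing bound. It is enough to take one plane and a hypothesis of maximum score.

\begin{theorem}\label{thm:srm}
Some properly learnable class is learned by no weighted SRM rule. The class can be taken countable, closed in the product topology (with $\CY$ discrete), and with finitely many values at each point.
\end{theorem}

\begin{proof}
For a prime $q$ and $v=(a,b)\in\F_q^2$, let $L_v$ be the line of slope $a$ through $v$. The line determines $v$, so $|L_v\cap L_w|\le1$ when $v\ne w$. Let
\[
X_q=\{(v,T):v\in\F_q^2,\ v\in T\subseteq L_v\},
\]
and call $v$ the \emph{owner} of $(v,T)$. Regard the planes for different primes as disjoint, and take the domain $\bigsqcup_qX_q$. For $u\in\F_q^2$, let $g_u$ equal $\bot$ outside $X_q$, and on $X_q$ let
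\[
g_u(v,T)=\begin{cases}\star&\text{if }u\in T,\\ u&\text{otherwise.}\end{cases}
\]
The class consists of all the $g_u$ and the constant $\bot$. It is countable, and at each point only finitely many hypotheses differ from $\bot$. So it takes finitely many values at each point, and its only possible accumulation point is the constant $\bot$. Hence it is closed.

\medskip\noindent\textbf{A proper learner.}
A label $u$ identifies the target. So do two $\star$-examples with different owners $v$ and $w$, since the target's index lies in $L_v\cap L_w$. In these cases output the target. Otherwise, output $g_v$ if there are $\star$-examples and $v$ is their common owner, and output the constant $\bot$ if there are none.

The output is consistent with the sample. Each case is witnessed by at most two examples, and deleting any other example leaves the output unchanged. So among $m+1$ examples, at most two are mispredicted when left out. By exchangeability, the expected error is at most $2/(m+1)$.

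\medskip\noindent\textbf{The lower bound.}
Fix $\lambda$ and $\psi$. On samples whose points have a common owner $v$, break ties against $g_v$. Given $m$, take a prime $q>2^m$ and choose $v\in\F_q^2$ maximizing $\psi(g_v)$. Let the target be $g_v$, and let $D$ be uniform on the points owned by $v$. Every other hypothesis has error at least $1/2$.

The $q-1\ge2^m$ hypotheses $g_u$ with $u\in L_v\setminus\{v\}$ are consistent with the sample independently, each with probability $2^{-m}$. With probability at least $1-1/e$ one of them is consistent, and its objective is then at most that of $g_v$. In that event the learner does not output $g_v$, so its error is at least $1/2$. This holds for every $m$.
\end{proof}

\subsection{Local regularization fails on a random triangle}

A \textbf{local regularizer} is a function $\psi:\CH\times\CX\to\mathbb R_{\ge0}$. At a test point $x$, it predicts $h(x)$ for a hypothesis $h$ that minimizes $\psi(h,x)$ among those consistent with the sample.

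We use the tournament class of \citet{Hou26}, and cyclic triangles as in both earlier proofs. Conditioning on there being exactly one consistent rival to the target replaces their counting arguments by a symmetry.

\begin{theorem}\label{thm:local}
Some learnable class is learned by no local regularizer.
\end{theorem}

\begin{proof}
Take disjoint sets $V_m$ of size $2^m+2$ for $m\ge1$. The domain consists of all tournaments on these sets. For each pair $\{a,b\}\subseteq V_m$, let $h_{ab}$ map a tournament on $V_m$ to the head of its edge $ab$, and map all other tournaments to a fixed element of $\{a,b\}$.

To learn this class, output the target if two labels appear, since they identify it. Otherwise output the observed label as a constant. The error exceeds $\varepsilon$ with probability at most $2(1-\varepsilon)^m$.

Now fix $\psi$, and break ties by an enumeration of the class. Each tournament $z$ then orders the hypotheses strictly. Given $m$, choose distinct $a,c\in V_m$ uniformly at random. Let the target be $h_{ac}$, and let $D$ be uniform on the tournaments on $V_m$ with $c\to a$. All labels equal $a$, so the only possible rivals are the $2^m$ hypotheses $h_{ab}$ with $b\ne a,c$. These are consistent with the sample independently, each with probability $2^{-m}$.

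With probability $(1-2^{-m})^{2^m-1}\ge1/e$, exactly one rival $h_{ab}$ is consistent. Given this, the test tournament $z$ has $a\to b\to c$ with probability $1/4$. Given both events, $(a,b,c,z)$ is uniform among the quadruples in which $a\to b\to c\to a$ is a cycle of $z$. This distribution is invariant under rotating $(a,b,c)$, so $z$ ranks $h_{ab}$ first among $h_{ab},h_{bc},h_{ac}$ with probability $1/3$. The learner then predicts $b$ in place of $a$. Hence, for every $m$, some choice of $(a,c)$ gives expected error at least $1/(12e)$.
\end{proof}

\section{Conclusion}

Lines in the integer plane already prevent a reduction from multiclass learning to proper learning, even for classes that are learnable online with two mistakes. Each hypothesis shows at most one digit of its slope in a column, which keeps the class learnable. A learner must be ready to supply all the digits, and this makes its image unlearnable. A characterization of the classes that do have properly learnable envelopes would be of interest.

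\end{document}
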